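# Sharp Lower Bounds for Dual Characterizations of Solvability of Min-Type Inequality Systems

Claude

*Autonomous unpublished manuscript*

Let $H_N$ be the class of minima of $N$ positive parts of linear functions, considered on a closed convex cone $Z\subseteq\mathbb R^n$ with nonempty interior, $n\ge2$. We determine how many members of $H_N$ must be combined at once if $H_N$-convex hulls are to be generated by repeated inference and passage to limits. For $2\le N\le n-1$ this number is exactly $1+\min\{N,n+1-N\}$ when $Z$ is pointed, and no finite number suffices when $Z$ contains a line. For all other $N$ it is 2. The corresponding number is also found for the conic sets that occur in solvability theorems. On pointed cones, with uniformly Lipschitz data, $O(\epsilon^{-2})$ rounds of inference from $N+1$ functions give accuracy $\epsilon$. For $2\le N\le n-1$, no fixed number of functions per inference improves this order.

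*Keywords:* Abstract convexity, min-type functions, Minkowski duality, Farkas' lemma, arity, disjunctive inequalities.

*2020 Mathematics Subject Classification:* 52A01, 52A35, 90C26

## 1. Introduction

Farkas' lemma shows that every linear consequence of a finite homogeneous linear system can be reached by combining two inequalities at a time. Rubinov, Glover and Jeyakumar [12, Theorem 4.1] extended the lemma to an arbitrary conic class $H$ of elementary functions. Their dual condition involves the $H$-convex hull, and they point out that describing this hull in verifiable terms is in general very difficult. The descriptions they obtain [12, Section 5] are built from topological closure, passage to minorants and convex combinations of two functions. In [12, Section 8] they ask for descriptions for further classes.

We determine how far descriptions of this kind can go for the class of [12, Example 3.11],
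$$H_N=\Big\{\min_{1\le j\le N}\ell_j^+ : \ell_j \text{ linear on }\mathbb R^n\Big\}.$$
An inequality $h(x)\le0$ with $h\in H_N$ is a disjunction of $N$ linear inequalities. We allow *every* valid step from $r$ members of $H_N$ to another member, unlimited repetition of such steps, and pointwise limits. The lower bounds therefore apply to any calculus that works within $H_N$ by valid inferences and limits.

Let the domain $Z$ be a closed convex cone with nonempty interior, and let $n\ge2$. The least sufficient $r$ is as follows.

| | arbitrary sets | conic sets |
|---|---|---|
| $N=1$ or $N\ge n$ | $2$ | $2$ |
| $2\le N\le n-1$, $Z$ pointed | $1+\min\{N,n+1-N\}$ | $1+\min\{N,n-N\}$ |
| $2\le N\le n-1$, $Z$ contains a line | $\infty$ | $\infty$ |

Thus the difficulty is not monotone in $N$. On $\mathbb R^n_+$ it is greatest for $N$ near $n/2$. On $\mathbb R^3$, already for $N=2$, no bound on $r$ suffices even for finite systems.

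The Minkowski duality used here is due to Kutateladze and Rubinov [7]. The functions representable as suprema of min-type functions are studied in [11, 13]. Abstract convex sets for general min-type functions are the subject of Shveidel [14], which we have not been able to consult. Arity is a standard notion for convex structures [15], and the relation of such structures to support sets is discussed in [4]. Calculi for disjunctions of linear inequalities, with integer variables, appear in proof complexity [6]. The case $N=1$ above is classical. For $2\le N\le n-1$ we know of no earlier upper or lower bound.

The closest precedents for our upper bounds come from cutting planes. A disjunctive cut uses one aggregated inequality for each term (Balas [2]). Iterated cut closures converge to the convex hull under suitable boundedness or line-freeness assumptions (Owen and Mehrotra [9], Averkov [1], Bienstock, Chen and Muñoz [3]). We borrow from this work the idea of cutting off an extreme point of a limiting set. These results derive *linear* inequalities, and each closure uses the whole current relaxation. Here the conclusions are themselves disjunctions, the number of premises is restricted, and that number is shown to be optimal.

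Section 2 contains the definitions and the main theorem. Section 3 gives the descriptions of the hull, and Section 4 shows that they are optimal on pointed cones. In Section 5 one construction yields the negative results for cones containing a line and the lower bound on the number of rounds. Section 6 treats solvability theorems, and Section 7 lists open questions. A covering lemma is proved in the appendix.

## 2. $H_N$-convex Sets and Arity

Throughout, $Z\subseteq\mathbb R^n$ is a closed convex cone with nonempty interior, and $n\ge2$ unless stated otherwise. A closed convex cone is *pointed* if it contains no line. Equivalently, some linear function is positive at all its nonzero points. We write $t^+=\max\{t,0\}$, $[\cdot,\cdot]$ for the inner product and $|\cdot|$ for the Euclidean norm.

The set $H_N$ carries the topology of pointwise convergence on $Z$. A subset $U$ is *conic* if $\lambda U=U$ for all $\lambda>0$.

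**Definition 2.1.** For nonempty $U\subseteq H_N$ put $p_U=\sup_{h\in U}h$ and
$$\mathrm{co}_N^Z\,U=\{h\in H_N: h\le p_U\text{ on }Z\}.$$
This is the *$H_N$-convex hull* of $U$. The set $U$ is *$H_N$-convex* if it equals its hull.

**Definition 2.2.** For $r\ge1$ let
$$T_rU=\bigcup\{\mathrm{co}_N^Z\,F: F\subseteq U,\ 1\le|F|\le r\},\qquad T_r^\infty U=\bigcup_{k\ge1}T_r^kU .$$
One application of $T_r$ is a *round*. The set $U$ is *$r$-convex* if $T_rU=U$.

The *arity* $a(N,Z)$ is the least $r$ such that every nonempty closed $r$-convex set is $H_N$-convex. It is $\infty$ if there is no such $r$. The *conic arity* $a_0(N,Z)$ is defined in the same way using only conic sets.

The set $T_r^\infty U$ is the smallest $r$-convex set containing $U$, and it is conic when $U$ is. Every $H_N$-convex set is closed and $r$-convex for all $r$. Also $a_0\le a$.

**Theorem 2.3.**

(a) *If $N=1$ or $N\ge n$, then $a(N,Z)=a_0(N,Z)=2$.*

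(b) *If $2\le N\le n-1$ and $Z$ is pointed, then*
$$a(N,Z)=1+\min\{N,n+1-N\},\qquad a_0(N,Z)=1+\min\{N,n-N\}.$$

(c) *If $2\le N\le n-1$ and $Z$ is not pointed, then $a(N,Z)=a_0(N,Z)=\infty$.*

Part (a) follows from Example 2.4 and Proposition 3.5. Part (b) follows from Corollary 3.4 and Theorem 4.1, and part (c) from Theorem 5.2.

**Example 2.4.** Take linearly independent $x_1,x_2\in Z$ and linear functions with $\ell_i(x_j)=\delta_{ij}$. The set $\{h\in H_N:h(x_1)h(x_2)=0\}$ is closed, conic and 1-convex. It contains $\ell_1^+$ and $\ell_2^+$ but not $\frac12(\ell_1+\ell_2)^+$. Hence $a_0(N,Z)\ge2$ in all cases.

We shall often use the following gauge. For $k\ge1$ let $\xi_1,\dots,\xi_{k+1}$ be unit vectors forming a regular simplex centred at the origin of $\mathbb R^k$, and put
$$\gamma(v)=\max_j\gamma_j(v),\qquad \gamma_j(v)=k[\xi_j,v].$$
Then $\gamma$ is a $k$-Lipschitz maximum of $k+1$ linear functions, and
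$$|v|\le\gamma(v)\le k|v|. \tag{2.1}$$
On $\mathbb R^0$ we put $\gamma=\gamma_1=0$. The dimension will be clear from the argument of $\gamma$.

## 3. Characterizations of the $H_N$-Convex Hull

When $Z$ is pointed we fix a linear function $e$ that is positive on $Z\setminus\{0\}$. Let $B=\{x\in Z:e(x)=1\}$ and $R=\operatorname{diam}B$. For $h=u^+$ with $u=\min_{j\le N}\ell_j$, write $h_\epsilon=(u-\epsilon e)^+\in H_N$.

### 3.1. Inferences from $N+1$ functions

**Theorem 3.1.** *Let $Z$ be pointed, $U\subseteq H_N$ nonempty, $h\in\mathrm{co}_N^Z\,U$ and $\epsilon>0$. Then $h_\epsilon\in T_{N+1}^\infty U$. If the linear functions defining $h$ and the members of $U$ are all $L$-Lipschitz on $B$, where $L>0$, then $h_\epsilon\in T_{N+1}^kU$ for some*
$$k\le1+112\,N(LR/\epsilon)^2 .$$

The proof removes thin slices from a paraboloid, as in estimates for the dentability index of a uniformly convex space [8].

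**Proof.** Identify linear functions with their affine restrictions to $\{e=1\}$, and place the origin of this hyperplane in $B$. Let $\mathcal A$ consist of $0$ and the given minima of linear functions whose positive parts form $U$. Then $u\le\sup\mathcal A$ on $B$. By compactness, $h_{\epsilon/2}$ lies in the hull of a finite subset of $U$. It therefore suffices to prove the second assertion.

For $k\ge1$ let $\mathcal M_k$ be the set of minima $v$ of $N$ affine functions with $v^+\in T_{N+1}^kU$. It contains $\mathcal A$, and it contains every such minimum lying below one of its members on $B$. A minimum of $N$ affine functions lying below the maximum of $N+1$ members of $\mathcal M_k$ belongs to $\mathcal M_{k+1}$.

*Claim.* Let $\tau>0$, let $c$ be affine, and let $b$ be a minimum of $N-1$ affine functions ($b=+\infty$ if $N=1$). Suppose that $\min\{b,c\}\le u-\tau$ on $B$ and $\min\{b,c-\tau\}\in\mathcal M_k$. Then $\min\{b,c\}\in\mathcal M_{k+K}$, where $K=\lceil80L^2R^2/\tau^2\rceil$.

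Put $\delta=\tau/(4R^2)$, $\rho=\tau/(4L)$ and $\eta=5\tau/(4K)$, so that $\eta\le\delta\rho^2$. For $z\in B$ and $t\le0$ define
$$w_{z,t}(x)=\min\big\{b(x),\ c(x)+t+\delta(|x|^2-|x-z|^2)\big\}.$$
The second entry is affine in $x$ and is at most $c+t+\tau/4$ on $B$. Hence $w_{z,-5\tau/4}\in\mathcal M_k$ for all $z\in B$. Since $w_{0,0}=\min\{b,c\}$, it suffices to show that one round leads from the family $(w_{z,t-\eta})_{z\in B}$, together with $\mathcal A$, to the family $(w_{z,t})_{z\in B}$.

Fix $z\in B$ and write $w=w_{z,t}$. Then $w\le u-3\tau/4$ on $B$. Choose $a=\min_{i\le N}a_i\in\mathcal A$ with $a(z)>u(z)-\tau/4$. For $x\in B$ with $|x-z|\le\rho$,
$$a(x)>u(x)-\tau/4-2L\rho\ge w(x).$$
Thus the compact convex sets $B_i=\{x\in B:a_i(x)\le w(x)\}$ contain no point within distance $\rho$ of $z$.

If $B_i\neq\emptyset$, let $z_i$ be its point nearest to $z$. For $x\in B_i$ we have $|x-z|^2\ge|x-z_i|^2+\rho^2$, and so $w(x)\le w_{z_i,t-\eta}(x)$. Outside all the $B_i$ we have $w<a$. Therefore
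$$w\le\max\{a,\ \max_i w_{z_i,t-\eta}\}\quad\text{on }B,$$
which proves the claim.

If $\tau>2LR$, the Lipschitz bounds show that $u-\tau$ lies below a single member of $\mathcal A$, so $u-\tau\in\mathcal M_1$. If $\tau\le2LR$, apply the claim to the $N$ pieces in turn. This leads from $u-2\tau$ to $u-\tau$ in at most $84NL^2R^2/\tau^2$ rounds. Summation over $\tau=2^i\epsilon$, $i\ge0$, gives the bound. □

### 3.2. Inferences from fewer functions

For large $N$ a different argument is better. In this subsection $Z$ need not be pointed, and Proposition 3.2 also holds for $n=1$.

**Proposition 3.2.** *Let $N\ge2$, let $U\subseteq H_N$ be nonempty and $r$-convex, and let $u$ be a minimum of $N$ linear functions. Suppose that $C=\{x\in Z:u(x)\ge0\}$ is pointed and that $u<p_U$ on $C\setminus\{0\}$. Then $u^+\in U$ in each of the following cases:*

(i) $r\ge1+\max\{1,n+1-N\}$;

(ii) *$U$ is conic and* $r\ge1+\max\{1,n-N\}$.

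A *cell* $(u;y)$ consists of a minimum $u$ of $i\ge1$ linear functions and $N-i$ further linear functions $y_j$. Its *cone* is $\{x\in Z:u(x)\ge0,\ y_j(x)\ge0\text{ for all }j\}$. We first prove a lemma on cells.

**Lemma 3.3.** *Let $U$ be $r$-convex and let $(u;y)$ be a cell with pointed cone $C$. If $v_1,\dots,v_r\in U$ and $\max_kv_k>u$ on $C\setminus\{0\}$, then some $v\in U$ satisfies $v>u$ on $C\setminus\{0\}$.*

**Proof.** Let $e$ be linear and positive on $C\setminus\{0\}$. Put
$$C_\eta=\{x\in Z:|x|=1,\ (u+\eta e)(x)\ge0,\ (y_j+\eta e)(x)\ge0\text{ for all }j\}.$$
As $\eta\downarrow0$, every cluster point of points of $C_\eta$ is a unit vector of $C$. Hence, for some $\eta>0$, we have $u+\eta e\le\max_kv_k$ on $C_\eta$. For $M>0$ define
$$v=\big(\min\{u+\eta e,\ \min_jM(y_j+\eta e)\}\big)^+\in H_N .$$
This function vanishes at the unit vectors of $Z$ outside $C_\eta$, and it is at most $\max_kv_k$ on $C_\eta$. So $v\in U$. For large $M$ it exceeds $u$ on $C\setminus\{0\}$. □

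**Proof of Proposition 3.2.** It suffices to find $v\in U$ with $v>u$ on $C\setminus\{0\}$, since then $u^+\le v$ on $Z$.

In case (i) let $\nu=N-1$ and let $c$ be any linear function. In case (ii) let $\nu=N$ and $c=0$.

*Claim.* Let $y_1,\dots,y_\nu$ be linear. Suppose that
$$C_0=\{x\in Z:c(x)\ge0,\ y_1(x)\ge0,\dots,y_\nu(x)\ge0\}$$
is pointed and that $c<p_U$ on $C_0\setminus\{0\}$. Then some $v\in U$ exceeds $c$ on $C_0\setminus\{0\}$.

We may assume $C_0\ne\{0\}$. Choose a linear $e$ positive on $C_0\setminus\{0\}$, and an open ball $\Omega$ of the hyperplane $A=\{e=1\}$ that contains $C_0\cap A$. We apply Lemma 8.1 in $A$, with
$$S=\{x\in Z\cap\operatorname{cl}\Omega:c(x)\ge0\},\qquad \mathcal O=\big\{\{x\in\Omega:v(x)>c(x)\}:v\in U\big\}.$$
The number $k$ in that lemma is $\max\{1,n-\nu\}\le r-1$.

To check its hypothesis, let $T=\{x\in S:y'_1(x)\ge0,\dots,y'_\nu(x)\ge0\}$ be covered by the members of $\mathcal O$ given by $v_1,\dots,v_r$. We take the $y'_j$ to be linear on $\mathbb R^n$, and may assume that $T$ has more than one point. Define $C'$ like $C_0$, with $y'$ in place of $y$.

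The convex set $C'\cap A$ meets $\operatorname{cl}\Omega$ in the nonempty set $T\subseteq\Omega$. Hence $C'\cap A=T$. Suppose that $0\ne z\in C'$ and $e(z)\le0$. For every $x\in T$, the vector $z-e(z)x$ lies in $C'\cap\ker e$. It is therefore a recession direction of the compact set $T$, and so is zero. Thus $z=e(z)x$ for every $x\in T$, which is impossible because $T$ has two points.

It follows that $C'=\mathbb R_+T$ is pointed and $\max_kv_k>c$ on $C'\setminus\{0\}$. In case (i), apply Lemma 3.3 to the cell $(c;y')$. In case (ii), apply it to the cell consisting of $\theta\min_jy'_j$ alone, with $\theta>0$ small. In both cases $T$ lies in one member of $\mathcal O$. Lemma 8.1, applied to $C_0\cap A$, now gives the claim.

In case (ii), the claim gives $v\in U$ positive on $C\setminus\{0\}$. A large multiple of $v$ exceeds $u$ there, as required.

In case (i), we show that the conclusion of Lemma 3.3 holds for every cell $(u;y)$ whose cone is pointed and satisfies $u<p_U$ away from $0$. We use induction on the number $i$ of pieces of $u=\min\{\ell_1,\dots,\ell_i\}$. The case $i=1$ is the claim.

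For $i\ge2$ form two cells. In the first, delete $\ell_2$ from $u$ and add $\ell_2-\ell_1$ to $y$. In the second, delete $\ell_1$ and add $\ell_1-\ell_2$. The union of their cones is the original cone, and on each of them the new minimum equals $u$. The induction hypothesis supplies two members of $U$, and Lemma 3.3 combines them. The case $i=N$ completes the proof. □

**Corollary 3.4.** *Let $Z$ be pointed and $U\subseteq H_N$ nonempty. Then*
$$\mathrm{co}_N^Z\,U=\operatorname{cl}T_r^\infty U$$
*whenever $r\ge1+\min\{N,\max\{1,n+1-N\}\}$. If $U$ is conic, $n+1-N$ may be replaced by $n-N$.*

**Proof.** Let $h=u^+\in\mathrm{co}_N^Z\,U$. Then $h_\epsilon\in T_r^\infty U$, either by Theorem 3.1 or by Proposition 3.2 applied to $u-\epsilon e$ and $T_r^\infty U$. Now let $\epsilon\downarrow0$. The reverse inclusion holds because the hull is closed and $r$-convex. □

### 3.3. The cases $N=1$ and $N\ge n$

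**Proposition 3.5.** *If $N=1$ or $N\ge n$, then every nonempty closed 2-convex set $U\subseteq H_N$ is $H_N$-convex, whether or not $Z$ is pointed.*

**Proof.** Let $N=1$. The set $\Lambda=\{\ell:\ell^+\in U\}$ is closed and convex, contains $0$, and satisfies $\Lambda-Z^*\subseteq\Lambda$, where $Z^*$ is the dual cone. If $\ell\notin\Lambda$, some $x$ satisfies $\ell(x)>\sup_{\ell'\in\Lambda}\ell'(x)\ge0$. Finiteness of the supremum forces $x\in Z$. Hence $\ell^+\notin\mathrm{co}_1^Z\,U$.

Now let $N\ge n$, and let $h=u^+\in\mathrm{co}_N^Z\,U$ with $u=\min_j\ell_j$. Let $\rho$ be the rank of $(\ell_1,\dots,\ell_N)$. If $\rho=0$, then $h=0\in U$.

Suppose that $\rho=n$. Put $\sigma=\sum_j\ell_j$ and $u'=u-\epsilon\sigma$, where $0<\epsilon<1/N$. If $u'(x)\ge0$, summation gives $\sigma(x)\ge0$, and so all $\ell_j(x)\ge0$. Thus $\sigma(x)>0$ unless $x=0$. The cone $\{u'\ge0\}$ is therefore pointed, and $u'<u$ at its nonzero points. Proposition 3.2 gives $(u')^+\in U$, and closedness gives $h\in U$. This argument also works for $n=1$, $N\ge2$.

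Suppose that $0<\rho<n$. Choose coordinates $(x,w)\in\mathbb R^\rho\times\mathbb R^{n-\rho}$ in which the $\ell_j$ depend only on $x$. The members of $U$ that depend only on $x$ form a closed 2-convex set $U'$ for the domain $\mathbb R^\rho$. By the full rank case, it suffices to prove $h\le p_{U'}$ on $\mathbb R^\rho$.

Let $h(x_0)>0$. Choose a linear function $a$ with $a(x_0)=h(x_0)$, and a linear map $b:\mathbb R^\rho\to\mathbb R^{\rho-1}$ with kernel $\mathbb Rx_0$. Since $h$ is nonnegative, Lipschitz and positively homogeneous, $(a-M|b|)^+\le h$ for large $M$. Put
$$g_\epsilon(x,w)=\big(a(x)-M\gamma(b(x),\epsilon w)\big)^+ .$$
By (2.1), $g_\epsilon\le h$. For $\epsilon>0$ this function is defined by $n$ independent linear functions, so $g_\epsilon\in U$. Hence $g_0\in U'$, and $g_0(x_0)=h(x_0)$. □

## 4. Lower Bounds on Pointed Cones

**Theorem 4.1.** *Let $Z$ be pointed, $2\le N\le n-1$ and $m=\min\{N,n+1-N\}$. There are a closed $m$-convex set $V\subseteq H_N$ and functions $g_0,\dots,g_m\in V$, $f\in H_N\setminus V$ such that $f\le\max_jg_j$ on $Z$. For $m=\min\{N,n-N\}$ the same holds with $V$ conic.*

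Both assertions come from one configuration of polyhedra. Let $2\le m\le N$, $s=m-1$ and $d\ge N+s$. Write points of $\mathbb R^d$ as $(q,t,z)$, where
$$q=(x,y,w)\in\mathbb R^s\times\mathbb R^s\times\mathbb R^{N-1-s},\qquad t\in\mathbb R,\qquad z\in\mathbb R^{d-N-s}.$$
Let $\xi_1,\dots,\xi_m$ be the unit vertices of a regular simplex centred at $0$ in $\mathbb R^s$. With $\eta=1/(1+20Ns)$, define
$$\begin{aligned}\phi_0&=1-20\gamma(x,w)-t,\\ \phi_j&=[\xi_j,x]-20\gamma(y,w)-t\qquad(1\le j\le m),\\ \phi&=\eta-20N\gamma(y,w)-t .\end{aligned}$$
Each is a minimum of $N$ affine functions, and
$$\phi\le\max_{0\le j\le m}\phi_j. \tag{4.1}$$
Indeed, if $|x|\ge s\eta$, then $\max_j[\xi_j,x]\ge\eta$. Otherwise (2.1) gives
$$20\gamma(x,w)\le20N(s\eta+|w|)\le1-\eta+20N\gamma(y,w),$$
so that $\phi\le\phi_0$.

Put $P_j=\{\phi_j>0\}$, $\Omega=\bigcup_jP_j$, and
$$K=\{(q,t,0):|q|\le1,\ |t|\le1\},\qquad A=\{(q,t,0)\in K:|q|=1,\ |(y,w)|\le\tfrac1{10}\}.$$
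Points of $A$ satisfy $|x|>\frac9{10}$. Points of $\Omega\cap K$ satisfy
$$t<1\quad\text{and}\quad\min\{|(x,w)|,\,|(y,w)|\}<\tfrac1{10}. \tag{4.2}$$

An *$N$-polyhedron* is a set given by $N$ strict affine inequalities. Let $\mathcal V$ be the family of $N$-polyhedra $P$ such that
$$P\cap K\subseteq\Omega,\qquad\text{and}\qquad 0\notin P\ \text{ or }\ P\cap A=\emptyset.$$
Every $P_j$ belongs to $\mathcal V$, because $P_0$ misses $A$ and the others miss $0$. The polyhedron $\{\phi>0\}$ does not: it contains $0$ and the points of $A$ with $y=0$, $w=0$, $t=0$.

**Lemma 4.2.** *If $P$ is an $N$-polyhedron and $P\cap K$ is covered by $m$ members of $\mathcal V$, then $P\in\mathcal V$.*

**Proof.** Clearly $P\cap K\subseteq\Omega$. Suppose that $P$ contains $0$ and a point $p\in A$.

The subspace $\{z=0\}$ has dimension $N+s$. It contains an $s$-dimensional subspace $F$ on which the linear parts of the inequalities defining $P$ all vanish. Then $F\subseteq P$.

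Every nonzero $(q,t,0)\in F$ has $|t|<|q|$, since otherwise $(q/t,1,0)\in P\cap K$ would contradict (4.2). Hence the set $F_1=\{(q,t,0)\in F:|q|=1\}$ lies in $P\cap K$ and meets every ray of $F$ from the origin.

We claim that $F_1\subseteq A$. By (4.2), a point of $F_1\setminus A$ has $|(x,w)|<\frac1{10}$, and hence $|y|>\frac9{10}$. Its midpoint with $p$ lies in $P\cap K$ and has $|x|>\frac25$ and $|y|>\frac25$. This contradicts (4.2).

One of the covering polyhedra contains $0$, and so misses $A$. Thus at most $m-1=s$ of them meet $A$, and each of these misses $0$. For each of these choose a defining inequality $\beta_i>0$ with $\beta_i(0)\le0$.

Any $s$ linear functions on an $s$-dimensional space are simultaneously nonpositive on some ray. So there is $v\in F_1$ with $\beta_i(v)\le\beta_i(0)\le0$ for all these $i$. The point $v\in P\cap A$ lies in none of the covering polyhedra, a contradiction. □

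**Proof of Theorem 4.1.** Let $m=\min\{N,n+1-N\}$ and $d=n$. Then $m\ge2$ and $d\ge N+s$.

Identify $\mathbb R^d$ affinely with $\mathbb R^n$ so that the point $o=(0,2,0)$ becomes the origin and $K\subseteq Z$. To do this, send the negative $t$-direction to an interior direction of $Z$ and contract the other directions sufficiently.

Every affine piece $\beta$ of $\phi$ or $\phi_j$ is negative at $o$. Hence $\ell=1+\beta/|\beta(o)|$ is linear on $\mathbb R^n$, and $\{\beta>0\}=\{\ell>1\}$. We obtain $f,g_j\in H_N$ with $\{f>1\}=\{\phi>0\}$ and $\{g_j>1\}=P_j$. By (4.1) and homogeneity, $f\le\max_jg_j$.

Let $V=\{h\in H_N:\{h>1\}\in\mathcal V\}$. It is a union of two sets, each defined by inequalities $h(x)\le1$ at points of $Z$. So it is closed. It is $m$-convex by Lemma 4.2, and it contains the $g_j$ but not $f$.

Now let $m=\min\{N,n-N\}$. If $m=1$, use Example 2.4. Otherwise take $d=n-1$, and identify $\mathbb R^d$ affinely with $\{e=1\}$ so that $K\subseteq B$. Extend $\phi^+$ and $\phi_j^+$ to members $f$ and $g_j$ of $H_N$. The set
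$$V=\big\{h\in H_N:\{h>0\}\cap\{e=1\}\in\mathcal V\big\}$$
is conic, and it has the other required properties for the same reasons. □

## 5. Lower Bounds for Long Systems

Let $2\le N\le n-1$. We use linear coordinates
$$(x,y,w,z)\in\mathbb R\times\mathbb R^{N-1}\times\mathbb R^{n-N-1}\times\mathbb R$$
on $\mathbb R^n$, and write $\langle x,y\rangle$ for the point $(x,y,0,1)$. Let $J$ be $\mathbb Z$ or $\{-m,\dots,m\}$. Define *gates* $G_k$, $k\in J$, and an obstacle $E$ by
$$G_k=\{\langle k,y\rangle:\gamma(y)<1\},\qquad E=\{\langle k,y\rangle:k\in J,\ \gamma(y)\ge1,\ |y|\le5\}.$$
The *profile* of $h\in H_N$ is the function $\pi_h(k)=\sup_{G_k}h$ on $J$. It is a *spike* if it is positive at no more than one point.

**Lemma 5.1.** *Suppose that $h\in H_N$ vanishes on $E$ and $\pi_h$ is not a spike. Then $\pi_h=\alpha^+$ on $J$ for an affine function $\alpha$. If $h$ also vanishes on $-E$, then $h$ is positive somewhere on $-G_k$ whenever $k\in J$ and $\alpha(k)<0$.*

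**Proof.** Let $h=(\min_j\ell_j)^+$ and $\Delta=\{y:\gamma(y)<1\}$. By (2.1), $\Delta$ lies in the open unit ball. If $\pi_h(k)>0$, the convex set $\{y:h\langle k,y\rangle>0\}$ meets $\Delta$ and misses its boundary. It is therefore contained in $\Delta$, and so is bounded.

Consequently the $y$-gradients of the $N$ functions $\ell_j$ are the vertices of a simplex in $\mathbb R^{N-1}$ with $0$ in its interior. The equations
$$\ell_1\langle x,y\rangle=\dots=\ell_N\langle x,y\rangle$$
thus have a unique solution $y=\omega(x)$, which is affine in $x$. Let $\alpha(x)$ be the common value. Some convex combination of the $\ell_j$ does not depend on $y$, so
$$\alpha(x)=\max_y\min_j\ell_j\langle x,y\rangle .$$

At two distinct integers of $J$ we have $\alpha>0$ and $\omega\in\Delta$. Hence $|\omega(x+1)-\omega(x)|<2$.

Put $J'=\{k\in J:\alpha(k)>0\}$. If $h$ also vanishes on $-E$, put instead $J'=\{k\in J:\alpha(k)\ne0\}$. Since
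$$h(\pm\langle k,\omega(k)\rangle)=(\pm\alpha(k))^+,$$
we have $\langle k,\omega(k)\rangle\notin E$ for $k\in J'$.

Consecutive elements $k,k'$ of $J'$ differ by at most 2. So $\omega(k)\in\Delta$ implies $|\omega(k')|<5$, and hence $\omega(k')\in\Delta$. It follows that $\langle k,\omega(k)\rangle\in G_k$ for all $k\in J'$, which gives both assertions. □

Fix a unit vector $\xi\in\mathbb R^{N-1}$. Let $U_J\subseteq H_N$ consist of the functions
$$\begin{aligned}g_k&=\big(z-\gamma(y-6(x-kz)\xi)\big)^+&&(k\in J),\\ g'_k&=\big(\min\{x-kz,\ (k+1)z-x\}\big)^+&&(k,k+1\in J),\\ g_\pm&=\big(\min\{z,\ \pm x-mz\}\big)^+&&(\text{only if }J\text{ is finite}).\end{aligned}$$
For finite $J$ there are $4m+3$ of them.

All these functions vanish where $z\le0$, and are at most 1 where $z=1$. They vanish on $E$, and their profiles are spikes. For $g_k$ this follows from $|y-6(j-k)\xi|\ge1$ for integers $j\ne k$ and $|y|\le5$.

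Put $f=(z-\gamma(y))^+/(6N)$. Then
$$f\le p_{U_J}\ \text{ on }\mathbb R^n,\qquad \pi_f\equiv\frac1{6N}. \tag{5.1}$$
It suffices to check the inequality where $z=1$. There the supremum of the $g'_k$ and $g_\pm$ is $\theta=\min\{1,\operatorname{dist}(x,J)\}$. If $\theta=1$, the inequality is clear. Otherwise let $k\in J$ be nearest to $x$. The Lipschitz bound for $\gamma$ gives
$$6Nf\le g_k+6(N-1)\theta\le6N\max\{g_k,\theta\}.$$

### 5.1. Cones containing a line

**Theorem 5.2.** *Let $2\le N\le n-1$ and let $Z$ contain a line. There is a nonempty closed conic set $V\subseteq H_N$ that is $r$-convex for every $r$ but is not $H_N$-convex.*

**Proof.** Take a line through $0$ in $Z$ as the $x$-axis, and an interior point of $Z$ off this line as $\langle0,0\rangle$. After scaling $y$, the cone $Z$ contains all $\langle x,y\rangle$ with $|y|\le5$.

Let $J=\mathbb Z$. Let $V$ consist of those $h\in H_N$ that vanish on $E$ and whose profile is a spike. This set is closed and conic, and contains $U_J$.

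A function in the hull of a finite subset of $V$ vanishes on $E$, and its profile has finite support. An affine function that is positive at one integer is positive at infinitely many. By Lemma 5.1 the profile is therefore a spike, so $V$ is $r$-convex for every $r$. By (5.1), $f\in(\mathrm{co}_N^Z\,V)\setminus V$. □

### 5.2. Finite systems on the whole space

**Theorem 5.3.** *Let $Z=\mathbb R^n$, $2\le N\le n-1$ and $r\ge1$. There is a closed conic $r$-convex set that contains $4r+7$ functions but not their $H_N$-convex hull.*

**Proof.** Take $J=\{-m,\dots,m\}$ with $m=r+1$. Let $V$ consist of those $h\in H_N$ that vanish on $E\cup(-E)$ and for which the profiles of $h$ and $h(-\,\cdot)$ are both spikes. This set is closed and conic. It contains $U_J$ but not $f$.

Let $h$ lie in the hull of $r$ members of $V$. Then $h$ vanishes on $E\cup(-E)$, and takes positive values on at most $2r$ of the sets $\pm G_k$.

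Suppose that $h\notin V$. By symmetry we may assume that $\pi_h$ is not a spike. The function $\alpha$ of Lemma 5.1 has at most one zero. So $h$ takes positive values on at least $2m>2r$ of the sets $\pm G_k$, a contradiction. Thus $V$ is $r$-convex. □

### 5.3. The number of rounds

The exponent 2 in Theorem 3.1 is optimal for $2\le N\le n-1$.

**Theorem 5.4.** *Let $Z$ be pointed and $2\le N\le n-1$. There is a constant $L=L(Z,e,N)$ with the following property. For all $r\ge1$ and $0<\epsilon\le1/(24Nr)$ there are a finite set $U\subseteq H_N$ and $f_0\in\mathrm{co}_N^Z\,U$, all defined by linear functions that are $L$-Lipschitz on $B$, such that*
$$h\in T_r^tU,\quad h\ge f_0-\epsilon\ \text{ on }B\quad\Longrightarrow\quad t\ge\frac{1}{(31N)^3\,r^2\epsilon^2}.$$

**Proof.** Fix linear coordinates $(\bar x,\bar y,w,z)$ with $z=e$ such that $B$ contains all $(\bar x,\bar y,0,1)$ with $|\bar x|\le1$ and $|\bar y|\le5$. Put $m=\lfloor1/(12N\epsilon)\rfloor$. Then $m\ge2r$ and $m\ge1/(24N\epsilon)$.

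Use the construction above with $x=m\bar x$, $y=m\bar y$ and $J=\{-m,\dots,m\}$. The gates and $E$ lie in $B$. Let $U=m^{-1}U_J$ and $f_0=f/m$. The Lipschitz constants of their linear pieces on $B$ are bounded independently of $m$.

Every $h\in T_r^tU_J$ vanishes on $E$ and satisfies $\pi_h\le1$. Put $\delta=4/m^2$. We prove by induction on $t$ that either $\pi_h$ is a spike or
$$\pi_h(k)\le\delta(k^2+tr^2)\qquad(k\in J). \tag{5.2}$$
For $t=0$ all profiles are spikes.

Let $h\le\max\{v_1,\dots,v_r\}$ on $Z$, with $v_i\in T_r^tU_J$, and suppose that $\pi_h$ is not a spike. Write $\pi_h=\alpha^+$ as in Lemma 5.1, and put
$$\psi(k)=\alpha(k)-\delta(k^2+tr^2).$$
If $k\in J$ and $\psi(k)>0$, then some $v_i$ violates (5.2) at $k$. Its profile must be a spike supported at $k$. So $\psi$ is positive at no more than $r$ points of $J$.

Suppose that $\psi(k)>\delta r^2$ for some $k\in J$. Then $\delta k^2<\alpha(k)\le1$, so $|k|<m/2$. For $1\le i\le r$ we thus have $k\pm i\in J$, and
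$$\psi(k+i)+\psi(k-i)=2\psi(k)-2\delta i^2>0 .$$
Together with $k$, this gives $r+1$ points at which $\psi$ is positive, a contradiction. Hence $\psi\le\delta r^2$ on $J$, which is (5.2) for $t+1$.

Finally, let $h\in T_r^tU$ with $h\ge f_0-\epsilon$ on $B$. Then $mh\in T_r^tU_J$, and by (5.1),
$$\pi_{mh}\ge\frac1{6N}-m\epsilon\ge\frac1{12N}\quad\text{on }J.$$
Applying (5.2) at $k=0$ gives $t\ge m^2/(48Nr^2)$. The result follows because $48\cdot24^2<31^3$. □

## 6. Applications to Solvability Theorems

In this section an *$H_N$-convex function* means $p_U$, restricted to $Z$, for a nonempty set $U\subseteq H_N$. Its *support set* is $\mathrm s(p_U)=\mathrm{co}_N^Z\,U$. We write $\operatorname{cone}V=\bigcup_{\lambda>0}\lambda V$.

**Theorem 6.1.** *Let $Z$ be pointed and $r\ge a_0(N,Z)$. Let $f$ and $g_i$ $(i\in I\ne\emptyset)$ be $H_N$-convex functions on $Z$. Then the following statements are equivalent:*

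(i) $x\in Z,\ (\forall i\in I)\ g_i(x)\le0\implies f(x)\le0$;

(ii) $\mathrm s(f)\subseteq\operatorname{cl}T_r^\infty\big(\operatorname{cone}\bigcup_{i}\mathrm s(g_i)\big)$.

**Proof.** Let $U=\operatorname{cone}\bigcup_i\mathrm s(g_i)$. The function $p_U$ is $0$ on the solution set of the system and $+\infty$ elsewhere in $Z$. So (i) is equivalent to $\mathrm s(f)\subseteq\mathrm{co}_N^Z\,U$; this is [12, Theorem 4.1] for $H_N$. Now apply Corollary 3.4. □

**Theorem 6.2.** *Let $1\le r<a_0(N,Z)$, with $Z$ pointed or not. Then there is a system with $f,g_i\in H_N$ for which* (i) *holds and* (ii) *fails. If $Z$ is pointed, the system can be chosen with $a_0(N,Z)$ inequalities. If $Z=\mathbb R^n$ and $2\le N\le n-1$, it can be chosen with $4r+7$ inequalities.*

**Proof.** Example 2.4 and Theorems 4.1, 5.2 and 5.3 provide a closed conic $r$-convex set $V$ and functions $g_i\in V$, $f\notin V$ with $f\le\sup_ig_i$ on $Z$. Thus (i) holds, while the right-hand side of (ii) is contained in $V$. □

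**Remark 6.3.** For polyhedral $Z$, each inference in (ii) can be checked by linear programming. The inequality $(\min_j\ell_j)^+\le\max_{k\le r}v_k$ holds on $Z$ exactly when, for every choice of one linear piece $a_k$ of each $v_k$, the system
$$x\in Z,\qquad \ell_j(x)>0,\qquad \ell_j(x)>a_k(x)\qquad(j\le N,\ k\le r)$$
is inconsistent. For pointed $Z$ and $r=a_0(N,Z)$ there are at most $N^{N+1}$ such systems, whatever the dimension and the size of $I$.

## 7. Conclusion and Open Questions

On pointed cones, $H_N$-convex hulls are generated by inferences from boundedly many functions, and we have found the exact bound. On cones containing a line, such a description exists only for $N=1$ and $N\ge n$. The following questions remain.

1. Let $2\le N\le n-1$ and let $Z\ne\mathbb R^n$ contain a line. The example in Theorem 5.2 is an infinite system. For which such cones does a bounded $r$ suffice for all finite systems?
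2. When $a(N,Z)<N+1$, Proposition 3.2 gives no estimate of the number of rounds. Do $O(\epsilon^{-2})$ rounds still suffice for uniformly Lipschitz data on a pointed cone, with $r=a(N,Z)$?
3. How does the least $r$ change if the data and the conclusion belong to $H_N$, while intermediate functions may belong to $H_M$ with $N<M<n$?

## 8. Appendix - A covering lemma

**Lemma 8.1.** *Let $S\subseteq\mathbb R^d$ be compact and convex, $\nu\ge1$ and $k=\max\{1,d+1-\nu\}$. Call a subset of $S$ a* section *if it is cut out of $S$ by $\nu$ nonstrict affine inequalities. Let $\mathcal O$ be a nonempty family of open sets. Suppose that every section covered by at most $k+1$ members of $\mathcal O$ lies in a single member. Then every section covered by $\mathcal O$ lies in a single member.*

**Proof.** Call a set *small* if it lies in a member of $\mathcal O$. Suppose that $T=\{x\in S:y(x)\in\mathbb R^\nu_+\}$, with $y$ affine, is covered by $\mathcal O$ but is not small. Increase the components of $y$ slightly and then perturb them. By compactness this can be done so that $T$ only grows, remains covered, and $y$ has rank $\min\{\nu,d\}$.

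*Reduction to dimension $k$.* For a $(\nu-1)$-simplex $\sigma$ contained in the standard simplex of $\mathbb R^\nu$, the set
$$T_\sigma=\{x\in S:y(x)\in\mathbb R_+\sigma\}$$
is a section. If $\nu\ge2$, bisect a longest edge of $\sigma$. If both resulting sections are small, then so is $T_\sigma$. We obtain nested simplices $\sigma$ for which $T_\sigma$ is not small.

These simplices shrink to a point $\tau$ (see [5]). Indeed, each new edge is at most $\sqrt3/2$ times as long as the bisected one, so after finitely many steps the diameter falls by this factor. If $\nu=1$, simply take $\tau=1$.

By compactness, $T_\tau=\bigcap_\sigma T_\sigma$ is not small. In particular it has more than one point. The affine subspace $W=y^{-1}(\mathbb R\tau)$ therefore has dimension $k'$ with $1\le k'\le k$.

For an affine function $a$ define the *cap*
$$S(a)=\{x\in S\cap W:a(x)\ge0\}.$$
Then $T_\tau=S(a_0)$, where $a_0=\sum_jy_j$. Write $W=\{w=0\}$ with $w:\mathbb R^d\to\mathbb R^{\nu-1}$ affine. Each cap $S(a)$ is the decreasing intersection, as $M\to\infty$, of the sections $\{x\in S:a(x)\ge M\gamma(w(x))\}$. By compactness,
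$$\text{a cap covered by at most }k+1\text{ small sets is small.} \tag{8.1}$$

*Cutting off an exposed point.* Let $\mathcal G$ be the set of affine functions with small caps. It contains $-1$. It is convex by (8.1), because the cap of a convex combination of $a$ and $a'$ lies in $S(a)\cup S(a')$. Put
$$K=\{x\in S\cap W:a(x)\le0\text{ for all }a\in\mathcal G\}.$$
If $a\in\mathcal G$, then $a+\eta\in\mathcal G$ for small $\eta>0$, by compactness. Hence small caps miss $K$.

Conversely, every compact convex set $Q\subseteq(S\cap W)\setminus K$ is small. Indeed, finitely many members of $\mathcal G$ have positive maximum on $Q$. By separation, a convex combination of them is positive on $Q$.

It follows that $T_\tau$ meets $K$. Maximizing $a_0$ over $K$, we find an extreme point of $K$ in $T_\tau$, and hence in some $O\in\mathcal O$. By Straszewicz's theorem, the exposed points of a compact convex set are dense among its extreme points [10, Theorem 18.6]. So $O$ contains an exposed point $x_1$ of $K$.

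Choose an affine function $a$, nonconstant on $W$, with $a(x_1)=0$ and $a<0$ on $K\setminus\{x_1\}$. Complete it to affine coordinates $(a,b)\in\mathbb R\times\mathbb R^{k'-1}$ on $W$, centred at $x_1$. For small $\eta>0$, the part of $S(a)$ where $a+\gamma(b)<\eta$ lies in $O$. The rest of $S(a)$ is the union of the $k'$ compact convex sets
$$S(a)\cap\{a+\gamma_j(b)\ge\eta\},\qquad 1\le j\le k' .$$
These sets miss $K$, since $S(a)\cap K=\{x_1\}$. They are therefore small, and $S(a)$ is small by (8.1). But $S(a)$ contains $x_1\in K$, a contradiction. □
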